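\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{teor}{Theorem}[section]
\newtheorem{prop}[teor]{Proposition}
\newtheorem{lem}[teor]{Lemma}
\newtheorem{cor}[teor]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[teor]{Remark}

\newcommand{\Ff}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\bfc}{\mathbf c}
\newcommand{\bfr}{\mathbf r}
\newcommand{\XX}{\mathbf X}
\newcommand{\DD}{\mathbf D}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\cd}{codim}

\begin{document}

\title{Equal Requests are Hardest up to a Doubly Logarithmic Factor in Every Binary Linear Code}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $t$-functional PIR code serves $t$ copies of any one request from disjoint sets of servers, and a $t$-functional batch code serves any $t$ requests. Lember and Riet asked whether equal requests are the hardest to serve. They confirmed this asymptotically for uniformly random server contents of fixed dimension.

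We prove it for every binary linear code, up to a doubly logarithmic factor: a binary $t$-functional PIR code on $n$ servers is an $\Omega(t/\log\log n)$-functional batch code. No relation between $t$, $n$ and the dimension $k$ is assumed. It is even enough that one uniformly random request can be served while contacting each server with probability at most $1/t$.

The dependence on $n$ disappears if a few servers may be added. After appending at most $k/t$ columns, the code serves any $\Omega(t/\log\log t)$ requests. As an application, we determine the functional batch parameter of every transitive binary code from the covering radius of its dual, up to a factor $O(\log\log n)$.
\end{abstract}

\section{Introduction}

Let $G\in\mathrm{Mat}_{k\times n}(\Ff_2)$ have rank $k\ge1$. Its columns $\bfc_1,\ldots,\bfc_n$ lie in $V=\Ff_2^k$ and describe the linear combinations of $k$ data symbols that $n$ servers store. A \emph{request} is a vector $\bfr\in V$. A \emph{recovery set} for it is a set $X\subseteq[n]$ whose sum $\bfc(X)=\sum_{e\in X}\bfc_e$ equals $\bfr$. It is convenient to allow $\bfr=\mathbf 0$. The matrix \emph{serves} a sequence of requests if they have pairwise disjoint recovery sets. The model comes from batch codes~\cite{ikos} and PIR codes~\cite{fvy}, and its functional version is due to Zhang, Etzion and Yaakobi~\cite{zey}.

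As in~\cite{lr}, let $t_{fP}(G)$ be the largest $t$ such that $G$ serves $t$ copies of each request, and let $t_{fb}(G)$ be the largest $t$ such that $G$ serves every sequence of $t$ requests. We also use a fractional parameter. Let $\tau(G)$ be the largest real $t$ for which there is a random set $X\subseteq[n]$ with
\begin{equation}\label{tau}
\bfc(X)\text{ uniform on }V,\qquad \Pp(e\in X)\le1/t\quad\text{for all }e\in[n].
\end{equation}
Then
$$1\le t_{fb}(G)\le t_{fP}(G)\le\tau(G)\le2n.$$
For the third inequality, draw a uniform request and then one of its $t_{fP}(G)$ disjoint recovery sets. For the fourth, note that $\Pp(X\ne\emptyset)\ge\frac12$.

Lember and Riet~\cite{lr} asked whether $t_{fb}(G)=t_{fP}(G)$. They showed that this holds for $k=2$, and that it fails for a $3$-by-$4$ matrix with $t_{fP}=2$ and $t_{fb}=1$. They also proved a local version, and an asymptotic version for uniformly random $G$ with $k$ fixed. Equality for the simplex code is the Functional Batch Code Conjecture, which has recently been proved, see~\cite{ez}. The minimum lengths of the two kinds of codes are studied in~\cite{zey,krs}. These results leave open how much smaller $t_{fb}(G)$ can be than $t=t_{fP}(G)$ for an arbitrary matrix. The best general bound we know how to get from earlier work is $t_{fb}(G)=\Omega(t/\log t)$, by reserving a whole basis of columns for each request (Proposition~\ref{bases}). That method can do no better, since the simplex code contains only $O(t/\log t)$ disjoint bases.

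We prove that there is an absolute constant $c>0$ such that every binary $G$ satisfies
\begin{equation}\label{main}
\frac{c\,\tau(G)}{\log\log 4n}\le t_{fb}(G)\le t_{fP}(G)\le\tau(G).
\end{equation}
So arbitrary requests, equal requests and fractionally served random requests are all equally hard up to a factor $O(\log\log n)$. This improves on disjoint bases whenever $t$ grows faster than every power of $\log n$. For smaller $t$, and in particular for $t$ fixed and $k\to\infty$, we show that $\Omega(t/\log\log t)$ arbitrary requests can be served once at most $k/t$ columns are appended.

The proof handles the requests in groups. A group receives three private random sets of columns. From these it gets disjoint sets whose sums are close to its requests, and it corrects the remaining errors with columns from a common reserve. A correction may need any column of a basis, but it uses only a few of them, so the others can be offered to later groups.

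Sect.~\ref{blocks} contains the building blocks. In Sect.~\ref{one} we show that a sparse random set of columns has disjoint subsets whose sums are nearly uniform in entropy. In Sect.~\ref{many} we treat many such sets at once and show that a random part of the reserve is rich enough for the corrections. In Sect.~\ref{hardest} we serve the requests and prove the main theorems. Sect.~\ref{conclusion} closes with open questions.

\section{Building blocks}\label{blocks}

Logarithms and entropies are to base $2$. The binary entropy function satisfies $h(x)\le x\log(3/x)$. A \emph{$p$-sample} of a set keeps each element independently with probability $p$. The letter $F$ always denotes a subspace of $V$. For a family $B$ of columns, $B\cap F$ and $B\setminus F$ are the subfamilies of those inside and outside $F$. For weights $w$ on $B$ we put $w(B)=\sum_{e\in B}w_e$.

We use two classical theorems in the following forms.
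\begin{itemize}
\item \emph{Edmonds' theorem}~\cite{edmonds}. A finite family $B$ of vectors in a finite-dimensional space contains $b$ disjoint bases of the space if and only if $|B\setminus F|\ge b\cd F$ for all subspaces $F$.
\item \emph{The minimax theorem.} Consider finitely many vectors in $\mathbb R^B$. Suppose that for each $w\in[0,\infty)^B$ some convex combination $x$ of them has $\langle w,x\rangle\le\varepsilon w(B)$. Then some convex combination has all coordinates at most $\varepsilon$.
\end{itemize}

From now on $t$ is an integer with $2\le t\le\tau(G)$, and
$$T=t/\log(3t).$$
The first proposition is the counting bound of~\cite{zey}, applied to all quotients of $V$.

\begin{prop}\label{bases}
We have $|[n]\setminus F|\ge T\cd F$ for all $F$. Hence $t_{fb}(G)\ge\lfloor T\rfloor$.
\end{prop}

\begin{proof}
For $X$ as in (\ref{tau}), the set $X\setminus F$ determines $\bfc(X)\bmod F$. Thus $\cd F\le H(X\setminus F)\le|[n]\setminus F|\,h(1/t)$. Edmonds' theorem gives $\lfloor T\rfloor$ disjoint bases, and a basis serves any request.
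\end{proof}

A real function $\phi$ of subspaces is \emph{supermodular} if
$$\phi(F+F')+\phi(F\cap F')\ge\phi(F)+\phi(F').$$
Examples are $\pm\dim F$, $|B\cap F|$ and $-|B\setminus F|$. The next lemma is standard~\cite{topkis}.

\begin{lem}\label{max}
A supermodular function $\phi$ has a maximizer $F(\phi)$ containing all other maximizers. If $\phi'$ is also supermodular and $\phi'-\phi$ is nondecreasing, then $F(\phi)\subseteq F(\phi')$.
\end{lem}

\begin{proof}
Let $F$ maximize $\phi$ and let $F'$ maximize $\phi'$. Then
$$\phi'(F+F')-\phi'(F')\ge\phi(F+F')-\phi(F')\ge\phi(F)-\phi(F\cap F')\ge0,$$
so $F+F'$ maximizes $\phi'$. The case $\phi'=\phi$ gives the first claim, and the general case then gives the second.
\end{proof}

\begin{lem}\label{cheap}
Let $b\ge1$ be an integer and let $B$ be a family of columns with $|B\setminus F|\ge2b\cd F$ for all $F$. For any $w\in[0,\infty)^B$ there are a nondecreasing chain of subspaces $(F_\theta)_{\theta\ge0}$ and disjoint bases $A_1,\ldots,A_b\subseteq B$ of $V$ such that
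\begin{enumerate}
\item each $A_i\cap F_\theta$ is a basis of $F_\theta$ consisting of columns of weight at most $\theta$;
\item $\int_0^\infty|B\setminus F_\theta|\,d\theta\le2w(B)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $B_\theta=\{e\in B:w_e\le\theta\}$ and let $F_\theta$ be the largest maximizer of $|B_\theta\cap F|-b\dim F$. These subspaces form a nondecreasing chain by Lemma~\ref{max}. Comparing $F_\theta$ with $V$ gives
$$|B_\theta\setminus F_\theta|\le b\cd F_\theta\le\tfrac12|B\setminus F_\theta|.$$
Hence $|B\setminus F_\theta|\le2(|B|-|B_\theta|)$. This integrates to the second claim, and it shows that $F_\theta=V$ for large $\theta$.

Consider a value $\theta$ at which the chain jumps from $F'$ to $F_\theta$, where $F'=\{\mathbf0\}$ if $\theta=0$. For $F'\subseteq F\subseteq F_\theta$, comparing $F_\theta$ with $F$ shows that at least $b\dim(F_\theta/F)$ columns of $B_\theta\cap F_\theta$ lie outside $F$. By Edmonds' theorem, $(B_\theta\cap F_\theta)\setminus F'$ contains $b$ disjoint bases of $F_\theta/F'$. Let $A_i$ be the union of the $i$th bases over all jumps.
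\end{proof}

Fix a group size $s\ge1$. A \emph{sampler on} $S\subseteq[n]$ is a probability distribution on tuples $(X_1,\ldots,X_s)$ of pairwise disjoint subsets of $S$. Its output is $Y=(\bfc(X_1),\ldots,\bfc(X_s))\in V^s$, and its \emph{deficiency} is the function
$$\delta(F)=s\cd F-H(Y\bmod F),$$
where $Y$ is reduced componentwise. We have $\delta(V)=0$ and
\begin{equation}\label{lip}
0\le\delta(F)-\delta(F')\le s\dim(F'/F)\qquad\text{for }F\subseteq F'.
\end{equation}
The function $\delta$ is supermodular by the submodularity of entropy. Indeed, $Y\bmod F$ and $Y\bmod F'$ together determine $Y\bmod(F\cap F')$, and each of them determines $Y\bmod(F+F')$.

Three samplers of small deficiency come close to \emph{any} prescribed requests.

\begin{lem}\label{three}
Consider a chain of subspaces and disjoint bases $A_1,\ldots,A_s$ of $V$ such that $A_i\cap F$ is a basis of $F$ for all $F$ in the chain. Let $\bfr_1,\ldots,\bfr_s\in V$. Any three samplers $(X^a_1,\ldots,X^a_s)$, $a=1,2,3$, with deficiencies $\delta_a$, can be coupled with each other and with a random set $Z\subseteq A_1\cup\dots\cup A_s$ so that
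$$\bfr_i=\bfc(X_i^1)+\bfc(X_i^2)+\bfc(X_i^3)+\bfc(Z\cap A_i)\qquad\text{for all }i,$$
and $\E|Z\setminus F|\le5(\delta_1(F)+\delta_2(F)+\delta_3(F))$ for all $F$ in the chain.
\end{lem}

\begin{proof}
Write the $i$th component of $V^s$ in the basis $A_i$, so that the $sk$ coordinates are indexed by $A_1\cup\dots\cup A_s$. Order them so that, for each $F$ in the chain, those outside $F$ come first. These $s\cd F$ coordinates describe exactly the reduction modulo $F$. Let $v$ be the coordinate vector of $(\bfr_1,\ldots,\bfr_s)$.

We generate the three outputs $Y^a$ one coordinate at a time. At step $j$, let $m_a$ be the conditional mean of $(-1)^{Y_j^a}$ under the law of $Y^a$, given its own earlier coordinates. If $|m_1|+|m_2|+|m_3|\le1$, choose among the four sign triples $(\sigma_1,\sigma_2,\sigma_3)$ with product $(-1)^{v_j}$, with probabilities
$$\tfrac14(1+m_1\sigma_1+m_2\sigma_2+m_3\sigma_3).$$
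Then $\sigma_a$ has mean $m_a$. Otherwise choose independent signs with means $m_a$. In both cases put $(-1)^{Y^a_j}=\sigma_a$. Each $Y^a$ gets the correct law, and we draw the sets $X_i^a$ conditionally on it.

Let $Z$ be the support of $v+Y^1+Y^2+Y^3$. If $j\in Z$, then $\sum_am_a^2>\frac13$ at step $j$. Since $1-h(\frac{1+m}2)\ge m^2/(2\ln2)$,
$$\Pp(j\in Z)\le3\sum_a\E m_a^2\le6\ln2\sum_a\big(1-H(Y^a_j\mid Y^a_1,\ldots,Y^a_{j-1})\big).$$
Sum this over the coordinates outside $F$.
\end{proof}

\begin{rem}
A single step of this coupling is a two-point version of Lemma~5.3 of Green, Manners and Tao~\cite{gmt}. Paying for a coordinatewise coupling with the entropy chain rule is Marton's method~\cite{marton}. A Gaussian statement with three summands underlies~\cite{hst}.
\end{rem}

\section{A sparse random set of columns carries a good sampler}\label{one}

Call $\cD\subseteq2^{[n]}$ a \emph{leader family} if it is closed under taking subsets and contains exactly one recovery set of each vector of $V$. It is classical that coset leaders can be chosen in this way, see~\cite{hkl}.

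\begin{lem}\label{leaders}
There is a random leader family $\cD$ such that a uniformly random member $X$ of $\cD$ satisfies $\Pp(e\in X)\le1/t$ for all $e$.
\end{lem}

\begin{proof}
Let $w$ be positive weights with distinct subset sums, and let $\cD_w$ consist of the lightest recovery set of each vector. Suppose $X'\subseteq X\in\cD_w$ and a lighter set $X''$ has the same sum as $X'$. Then $(X\setminus X')\triangle X''$ is lighter than $X$ and has the same sum, which is impossible. So $\cD_w$ is a leader family. By (\ref{tau}), the average weight of its members is at most $w([n])/t$. There are finitely many leader families, so by continuity one with this property exists for every $w\ge0$. Apply the minimax theorem.
\end{proof}

In the rest of this section we assume
\begin{equation}\label{qs}
0<q\le\min\{2^{-7},1/\log t\},\qquad1\le s\le qt/4,
\end{equation}
and we put $\alpha=4(s/t)\log(1/q)$. By Proposition~\ref{bases}, any sampler has $\delta(F)\le(s/t)\log(3t)\,|[n]\setminus F|$. The next lemma replaces $\log(3t)$ by $O(\log(1/q))$, and this is the source of our gain.

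\begin{lem}\label{sampler}
Given a chain of subspaces, one can draw a $q$-sample $S$ of $[n]$ together with a sampler on $S$ whose deficiency satisfies $\E\,\delta(F)\le\alpha|[n]\setminus F|$ for all $F$ in the chain.
\end{lem}

\begin{proof}
Order $[n]$ so that $[n]\setminus F$ is an initial segment for each $F$ in the chain. Take $s$ independent copies $(\cD_i,X_i)$ of the pair in Lemma~\ref{leaders}, and write $\DD=(\cD_i)_i$ and $\XX=(X_i)_i$. Let $\cH_e$ be the history consisting of $\DD$ and the parts of all $X_i$ before $e$. Put $\pi_{i,e}=\Pp(e\in X_i\mid\cH_e)$. This is a function of $(\cD_i,X_i)$ alone, and its mean is at most $1/t$.

\emph{Construction.} Call $i$ \emph{light} at $e$ if $\pi_{i,e}\le q^2$. Define $\widetilde X_i\subseteq X_i$ by keeping $e\in X_i$ exactly when
\begin{itemize}
\item $i$ is light at $e$,
\item no other $X_j$ contains $e$, and
\item the sum of $\pi_{j,e}$ over all $j$ that are light at $e$ is at most $q$.
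\end{itemize}
The sets $\widetilde X_i$ are disjoint. Let $U$ be their union and $u_e=\Pp(e\in U\mid\cH_e)$. Then $u_e\le q$ and $\E u_e\le s/t$.

Form $S$ by adding each $e\notin U$ to $U$ with probability $(q-u_e)/(1-u_e)$, using fresh randomness. Given $\cH_e$ and the part of $S$ before $e$, the probability of $e\in S$ is exactly $q$. So $S$ is a $q$-sample independent of $\DD$. Moreover, for an initial segment $J$, the set $S\setminus J$ is independent of $(\DD,(X_i\cap J)_i,S\cap J)$.

Our sampler is the conditional law of $(\widetilde X_i)_i$ given $(\DD,S)$. Write $Y=(\bfc(\widetilde X_i))_i$, fix $F$ in the chain and let $J=[n]\setminus F$. We must bound
$$\E\,\delta(F)=s\cd F-H(Y\bmod F\mid\DD,S).$$

\emph{The cost of discarding columns.} Let $\widehat X_i=(\widetilde X_i\cap J)\cup(X_i\setminus J)$ and $\widehat\XX=(\widehat X_i)_i$. The sums of these sets agree with $Y$ modulo $F$. Since $\widehat X_i\subseteq X_i$, we have $\widehat X_i\in\cD_i$, so given $\DD$ the sums determine the sets. Together with $H(\XX\mid\DD)=sk$, this yields
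\begin{equation}\label{local}
H(Y\bmod F\mid\DD)\ge H(\widehat\XX\mid\DD)-s\dim F=s\cd F-H(\XX\mid\widehat\XX,\DD).
\end{equation}
Put $d_{i,e}=\Pp(e\in X_i\setminus\widetilde X_i\mid\cH_e)$. The chain rule gives
$$H(\XX\mid\widehat\XX,\DD)\le\sum_{e\in J}\sum_{i=1}^s\E\,h(d_{i,e}).$$

If $i$ is not light at $e$, then $h(d_{i,e})=h(\pi_{i,e})\le\pi_{i,e}\log(3/q^2)$. If $i$ is light and $e$ is discarded from $X_i$, then either another $X_j$ contains $e$ or
$$\sum_{j\ne i}\pi_{j,e}\one\{\pi_{j,e}\le q^2\}>q-q^2.$$
Both events are independent of $X_i$. The first has probability at most $s/t\le q/4$. The sum in the second has independent terms, mean at most $q/4$ and variance at most $q^3/4$. So that event has probability at most $q$ by Chebyshev's inequality. Hence $\E[d_{i,e}\one\{i\text{ light at }e\}]\le2q/t$. By concavity and (\ref{qs}), the light case contributes at most $h(2q/t)\le3/t$ to $\E\,h(d_{i,e})$. Thus
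\begin{equation}\label{discard}
H(\XX\mid\widehat\XX,\DD)\le\frac st\big(\log(3/q^2)+3\big)|J|.
\end{equation}

\emph{The cost of revealing $S$.} The variable $Y\bmod F$ is determined by $\DD$ and $(X_i\cap J)_i$. So conditioning on $(\DD,S)$ has the same effect on it as conditioning on $(\DD,S\cap J)$. Compared with conditioning on $\DD$ alone, its entropy drops by at most
\begin{align*}
I(\XX;S\cap J\mid\DD)&=\sum_{e\in J}\E\Big[h(q)-(1-u_e)\,h\Big(\frac{q-u_e}{1-u_e}\Big)\Big]\\
&=\sum_{e\in J}\E\big[h(u_e)-q\,h(u_e/q)\big]\le\frac st\log(3/q)\,|J|.
\end{align*}
The second equality computes the entropy of the distribution $(u_e,q-u_e,1-q)$ in two ways. The inequality uses $h(u)\le u\log(3/u)$ and $q\,h(u/q)\ge u\log(q/u)$.

Combining this with (\ref{local}) and (\ref{discard}), we obtain
$$\E\,\delta(F)\le\frac st\big(3\log(1/q)+3+2\log3\big)|J|\le\alpha|J|.\qedhere$$
\end{proof}

\begin{rem}
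Fitting a spread-out random set into a product sample is the theme of the spread lemma~\cite{alwz}. Our sets need not be spread, so we discard their predictable columns. For general recovery sets this could destroy the entropy of the sums. Inequality (\ref{local}) shows that for leader families it does not, and that the loss modulo $F$ comes only from columns outside $F$.
\end{rem}

We now pass from one chain to all subspaces, using the greedy allocation for supermodular functions~\cite{shapley}.

\begin{prop}\label{alloc}
Assume (\ref{qs}) and $T\ge4$. One can draw a $q$-sample $S$ of $[n]$ together with a sampler on $S$ and a vector $x\in[0,4s/T]^n$ such that $\E x_e\le2\alpha$ for all $e$, and always
\begin{equation}\label{dom}
\delta(F)\le\sum_{e\in[n]\setminus F}x_e\qquad\text{for all }F.
\end{equation}
\end{prop}

\begin{proof}
Given $w\ge0$, apply Lemma~\ref{cheap} to $B=[n]$ with $b=\lfloor T/2\rfloor\ge T/4$. Then apply Lemma~\ref{sampler} to the chain $(F_\theta)$.

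List a basis $A_i$ as $e_1,\ldots,e_k$ so that each $A_i\cap F_\theta$ is an initial segment, and let $V_j$ be the span of its first $j$ columns. Put $y_{e_j}=\delta(V_{j-1})-\delta(V_j)\in[0,s]$, and $y_e=0$ outside $A_i$. For any $F$,
$$\delta(F)=\sum_{j=1}^k\big(\delta(F+V_{j-1})-\delta(F+V_j)\big).$$
The $j$th term vanishes if $\bfc_{e_j}\in F+V_{j-1}$. Otherwise $\bfc_{e_j}\notin F$ and $(F+V_{j-1})\cap V_j=V_{j-1}$, so the term is at most $y_{e_j}$ by supermodularity. Thus $y$ satisfies (\ref{dom}). The columns of $A_i$ of weight above $\theta$ lie outside $F_\theta$, so
$$\sum_{e:\,w_e>\theta}y_e\le\sum_{e\in A_i\setminus F_\theta}y_e=\delta(F_\theta).$$

Let $x$ be the average of the vectors $y$ over the $b$ disjoint bases. Then $x_e\le s/b$, (\ref{dom}) holds, and
$$\E\langle w,x\rangle\le\int_0^\infty\E\,\delta(F_\theta)\,d\theta\le2\alpha\,w([n]).$$
The construction depends on $w$ only through the members of the chain and the bases, for which there are finitely many choices. The minimax theorem gives a mixture of these constructions with $\E x_e\le2\alpha$ for all $e$.
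\end{proof}

\section{Many samplers: concentration and a random reserve}\label{many}

Let $\ell_0$ be a sufficiently large absolute constant. Until the end of Proposition~\ref{core}, we assume that $\ell$ is an integer and
\begin{equation}\label{regime}
\ell\ge\max\{\ell_0,\log t\},\qquad t\ge\ell^5,\qquad n\le kt.
\end{equation}
Set
$$K=10^4,\quad M=2\ell^3,\quad N=3M,\quad q=\frac1{2N},\quad s=\Big\lfloor\frac t{32KN\log(2N)}\Big\rfloor.$$
Then (\ref{qs}) holds. Since $\log(3t)\le2\ell$, we also have
\begin{equation}\label{sizes}
T\ge\ell^4/2,\qquad\frac{4s}T\le\frac1{K\ell^2},\qquad N\alpha\le\frac1{8K}.
\end{equation}

Give the columns independent uniform labels in $[2N]$. For $a\in[N]$, let $S_a$ be the set of columns with label $a$; it is a $q$-sample. The columns with labels above $N$ form the \emph{reserve} $R_0$. Given $S_a$, draw a sampler on $S_a$ and a vector $x^a$ from their conditional law in Proposition~\ref{alloc}. We regard both as functions of $S_a$ and a private seed, the seeds being independent of each other and of the labels. Let $\delta_a$ be the deficiency of the $a$th sampler, and put $\Delta=\sum_{a=1}^N\delta_a$.

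The sets $S_a$ are dependent. We handle this with an inequality of Carlen, Lieb and Loss~\cite[Theorem~1.1 and (1.4)]{cll}: for a uniformly random permutation $\sigma$ of $[d]$ and functions $f_1,\ldots,f_d:[d]\to[0,\infty)$,
$$\E\prod_{a=1}^df_a(\sigma(a))\le\prod_{a=1}^d\big(\E f_a(\sigma(a))^2\big)^{1/2}.$$
Realize the label of $e$ as $\sigma_e^{-1}(1)$, for independent uniform permutations $\sigma_e$ of $[2N]$. Then $S_a$ is a function of $(\sigma_e(a))_{e\in[n]}$. Applying the inequality to one column at a time gives
\begin{equation}\label{bl}
\E\prod_{a=1}^Nf_a(S_a)\le\prod_{a=1}^N\big(\E f_a(S_a)^2\big)^{1/2}
\end{equation}
for all nonnegative set functions $f_a$.

\begin{lem}\label{total}
There is a random variable $W\ge0$ with $\E W\le n2^{-\ell}$ such that $\Delta(F)\le|[n]\setminus F|/K+W$ for all $F$.
\end{lem}

\begin{proof}
By (\ref{dom}), the inequality holds with $W=\sum_e(\sum_ax_e^a-1/K)_+$. Fix $e$ and put $u=1/(K\ell^2)$, so that $0\le x_e^a\le u$. Let $f_a(S_a)=\E[\exp(x_e^a/(2u))\mid S_a]$. Then
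$$\E f_a(S_a)^2\le\E\exp(x_e^a/u)\le1+2\E x_e^a/u\le\exp(4\alpha/u).$$
By (\ref{bl}) and (\ref{sizes}), $\E\exp(\sum_ax_e^a/(2u))\le\exp(1/(4Ku))$. Since $y_+\le2u\exp(y/(2u))$,
$$\E\Big(\sum_ax_e^a-\frac1K\Big)_+\le2u\exp\Big(-\frac1{4Ku}\Big)=2u\exp(-\ell^2/4)\le2^{-\ell}.\qedhere$$
\end{proof}

Put $\nu=120/\ell\le1$ and define
$$\beta(F)=2s\cd F+\nu\Delta(F),\qquad\psi(B)=\max_F\big(\beta(F)+\cd F-|B\setminus F|\big).$$
A set $B\subseteq R_0$ will be able to correct the errors of one group if $|B\setminus F|\ge\beta(F)$ for all $F$, and $\psi(B)$ bounds how far it is from doing so. The function $\beta$ is supermodular, and
\begin{equation}\label{crude}
\beta(F)\le(2+N)s\cd F\le t\cd F,\qquad0\le\psi(B)\le2kt.
\end{equation}

The next lemma is in the spirit of Karger's sampling theorem for matroids~\cite{karger}. Here $\beta$ depends on the same labels as $B$, and we use the fact that changing one label affects at most one sampler.

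\begin{lem}\label{reserve}
Let $1/(8\ell)\le\mu\le1/2$ and let $B$ be a $2\mu$-sample of $R_0$. Averaging over the labels, the seeds and the sample, we have $\E\psi(B)\le3n2^{-\ell}$.
\end{lem}

\begin{proof}
Let $\kappa=1+\nu s$. For $1\le j\le\ell+1$, let $F_j$ be the largest maximizer of the supermodular function
$$\phi_j(F)=\beta(F)+j\kappa\cd F-|B\setminus F|,$$
and put $z_j=\E|[n]\setminus F_j|$. We have $\nu/K\le\mu/4$. By (\ref{sizes}), also $(2s+j\kappa)/T=O(\ell^{-2})\le\mu/4$. So Proposition~\ref{bases} and Lemma~\ref{total} give
\begin{equation}\label{half}
\beta(F)+j\kappa\cd F\le\frac\mu2|[n]\setminus F|+W.
\end{equation}
Since $\phi_j(F_j)\ge\phi_j(V)=0$, it follows that $\E|B\setminus F_j|\le\mu z_j/2+\E W$.

For a lower bound, fix $e$ and $j\ge2$. Redraw the label and the sampling coin of $e$ conditionally on $e\in B$, leaving all other randomness unchanged. Mark the resulting objects with a prime. They have the law of the original objects conditioned on $e\in B$, an event of probability $\mu$. At most one set $S_a$ has changed, and
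$$\phi_{j-1}(F)-\phi_j'(F)=\nu\big(\delta_a(F)-\delta_a'(F)\big)+\one\{e\notin B,\ \bfc_e\notin F\}-\kappa\cd F,$$
where the first term is absent if no $S_a$ has changed. When $F$ grows by one dimension, the first two terms drop by at most $\nu s+1=\kappa$ in total, by (\ref{lip}). So this difference is nondecreasing, and $F_j'\subseteq F_{j-1}$ by Lemma~\ref{max}. Therefore
$$\Pp(e\in B\setminus F_j)=\mu\,\Pp(\bfc_e\notin F_j')\ge\mu\,\Pp(\bfc_e\notin F_{j-1}).$$

Summing over $e$ gives $\mu z_{j-1}\le\mu z_j/2+\E W$. Starting from $z_{\ell+1}\le n$, we get $\mu z_1\le n2^{-\ell}+2\E W\le3n2^{-\ell}$. Finally $\psi(B)\le\phi_1(F_1)$, so (\ref{half}) gives $\E\psi(B)\le\mu z_1/2+\E W\le3n2^{-\ell}$.
\end{proof}

\section{Equal requests are nearly hardest for every $G$}\label{hardest}

Split the $N$ samplers into $M$ fixed triples, and put $\varepsilon=\ell/(6M)$. We first serve a single group of $s$ requests.

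\begin{lem}\label{round}
Fix the labels and seeds, a set $B\subseteq R_0$, a collection of at least $M/2$ triples, and $s$ requests. One can randomly choose a triple from the collection, a set $Z\subseteq B$ and recovery sets for the requests so that
\begin{enumerate}
\item $\Pp(e\in Z)\le\varepsilon$ for all $e\in B$;
\item after deleting at most $t\psi(B)$ elements in total, the recovery sets are pairwise disjoint and lie in the union of $Z$ and the three sets $S_a$ of the triple.
\end{enumerate}
\end{lem}

\begin{proof}
Let $F^*$ maximize $\phi(F)=\beta(F)-|B\setminus F|$. As $\phi(F^*)\ge0$, we have $\cd F^*\le\psi(B)$. Choose columns of $G$ forming a basis of $V/F^*$, and add $t$ formal \emph{spare copies} of each of them to $B$. Call the resulting family $B^+$. For any $F$, supermodularity and (\ref{crude}) give
$$\phi(F)\le\phi(F+F^*)+\phi(F\cap F^*)-\phi(F^*)\le\phi(F+F^*)\le t\cd(F+F^*).$$
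At least this many spare copies lie outside $F$. Thus $|B^+\setminus F|\ge\beta(F)$ for all $F$.

Given weights $w\ge0$ on $B^+$, apply Lemma~\ref{cheap} with $b=s$. Pick a triple uniformly from the collection and apply Lemma~\ref{three} to it, obtaining $Z^+\subseteq B^+$. The sets
$$X_i^1\cup X_i^2\cup X_i^3\cup(Z^+\cap A_i),\qquad i\in[s],$$
are pairwise disjoint and have the requested sums. A column of $Z^+$ with weight above $\theta$ lies outside $F_\theta$, so
\begin{align*}
\E\,w(Z^+)&\le\int_0^\infty\E|Z^+\setminus F_\theta|\,d\theta\le\frac{10}M\int_0^\infty\Delta(F_\theta)\,d\theta\\
&\le\frac{10}{M\nu}\int_0^\infty|B^+\setminus F_\theta|\,d\theta\le\frac{20}{M\nu}w(B^+)=\varepsilon w(B^+).
\end{align*}
There are finitely many possible outcomes. By the minimax theorem, some distribution on them has $\Pp(e\in Z^+)\le\varepsilon$ for all $e\in B^+$.

Put $Z=Z^+\cap B$. In each set, replace the spare copies by the original columns and cancel repeated columns in pairs. There are at most $t\psi(B)$ spare copies, which gives the second claim.
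\end{proof}

Now split $sM/2$ given requests into $M/2$ groups of size $s$, and serve one group in each round. Put $\lambda=1/(2\ell)$. In round $i$, let $B_i$ be a $\lambda$-sample of the current reserve $R_{i-1}$. Apply Lemma~\ref{round} to $B_i$ and the unused triples, obtaining $Z_i\subseteq B_i$, and set $R_i=R_{i-1}\setminus Z_i$.

We control only the marginals of $Z_i$, and its elements may be strongly correlated. The next lemma compares it with the extreme case in which $Z_i=B_i$ with probability $\varepsilon$ and $Z_i=\emptyset$ otherwise.

\begin{lem}\label{survive}
In every round, $\E\psi(B_i)\le5kt2^{-\ell}$.
\end{lem}

\begin{proof}
First fix the labels and seeds. Let $\mathcal M$ be the class of nonincreasing functions $f$ on the subsets of $R_0$ that satisfy $f(B\cup B')+f(B\cap B')\ge f(B)+f(B')$. Then $\psi\in\mathcal M$. To see this, let $F$ and $F'$ attain the maxima defining $\psi(B)$ and $\psi(B')$. Use $F+F'$ for $B\cup B'$ and $F\cap F'$ for $B\cap B'$. The claim follows from the supermodularity of $\beta$ and the inequality
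$$|(B\cup B')\setminus(F+F')|+|(B\cap B')\setminus(F\cap F')|\le|B\setminus F|+|B'\setminus F'|,$$
which holds column by column.

Let $\Theta_pf(R)$ be the mean of $f$ on a $p$-sample of $R$. This is an average of functions $R\mapsto f(R\cap D)$, so $\Theta_p$ preserves $\mathcal M$. The same is then true of $\Lambda=(1-\varepsilon)\Theta_1+\varepsilon\Theta_{1-\lambda}$.

Let $f\in\mathcal M$ and $B=\{e_1,\ldots,e_d\}\subseteq R$, and put
$$y_j=f(R\setminus\{e_1,\ldots,e_j\})-f(R\setminus\{e_1,\ldots,e_{j-1}\})\ge0.$$
By supermodularity, $f(R\setminus Z)\le f(R)+\sum_{e_j\in Z}y_j$ for all $Z\subseteq B$. If $Z$ is random with marginals at most $\varepsilon$, we get
$$\E f(R\setminus Z)\le(1-\varepsilon)f(R)+\varepsilon f(R\setminus B).$$
Hence, given the earlier rounds, the mean of $f(R_i)$ is at most $\Lambda f(R_{i-1})$. By induction, $\E f(R_i)\le\Lambda^if(R_0)$ for all $f\in\mathcal M$. Taking $f=\Theta_\lambda\psi$ yields
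$$\E\psi(B_i)\le\sum_{j\ge0}\Pp\big(\mathrm{Bin}(i-1,\varepsilon)=j\big)\,\Theta_{\lambda(1-\lambda)^j}\psi(R_0).$$

Now average over the labels and seeds. For $j<\ell$ we have $\lambda(1-\lambda)^j\ge1/(4\ell)$. By Lemma~\ref{reserve}, these terms contribute at most $3n2^{-\ell}\le3kt2^{-\ell}$. The values $j\ge\ell$ have total probability at most $\binom M\ell\varepsilon^\ell\le(3M\varepsilon/\ell)^\ell=2^{-\ell}$. By (\ref{crude}), they contribute at most $2kt2^{-\ell}$.
\end{proof}

The \emph{overload} of sets $X_1,\ldots,X_m$ is $\sum_i|X_i|-|\bigcup_iX_i|$. It is the least number of deletions that makes them pairwise disjoint.

\begin{prop}\label{core}
Under (\ref{regime}), any $sM/2$ requests have recovery sets with overload at most $kt^32^{-\ell}$. Moreover $sM/2\ge t/(384K\log(12\ell^3))$.
\end{prop}

\begin{proof}
Different rounds use different triples and disjoint sets $Z_i$. So the overload is at most $t\sum_i\psi(B_i)$. Its mean is at most $5\ell^3kt^22^{-\ell}\le kt^32^{-\ell}$, and some outcome does at least as well. The last claim follows from $s\ge t/(64KN\log(2N))$.
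\end{proof}

We can now prove the main theorem, with no assumptions on $k$ or $n$.

\begin{teor}\label{overload}
There is an absolute constant $c_0\in(0,1]$ with the following property. Let $G\in\mathrm{Mat}_{k\times n}(\Ff_2)$ have rank $k$, let $t$ be an integer with $2\le t\le\tau(G)$, and let $L\ge\max\{2,\log t\}$. Then any $m\le c_0t/\log L$ requests have recovery sets with overload at most $k2^{-L}$.
\end{teor}

\begin{proof}
We first reduce to $n\le kt$. Let $F_0$ maximize $|[n]\cap F|-t\dim F$. As in the proof of Lemma~\ref{cheap}, the columns in $F_0$ contain $t$ disjoint bases of $F_0$, and at most $t\cd F_0$ columns lie outside $F_0$. If $F_0=V$ we are done. Otherwise the columns outside $F_0$, taken modulo $F_0$, form a matrix $G'$ of rank $k'\le k$ with at most $k't$ columns, and $\tau(G')\ge t$. Recovery sets for $m\le t$ requests in $G'$ can be completed to recovery sets in $G$ by using a separate basis of $F_0$ for each. This adds no overload, so we may replace $G$ by $G'$.

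Put $\ell=\lceil\max\{\ell_0,4L\}\rceil$, so that $\log\ell=O(\log L)$. If $t<\ell^5$, then $T\ge t/\log(3\ell^5)$. For small enough $c_0$ we have $m\le T$, and Proposition~\ref{bases} gives overload zero. If $t\ge\ell^5$, then (\ref{regime}) holds. For small enough $c_0$ we have $m\le sM/2$, and Proposition~\ref{core} gives overload at most $kt^32^{-4L}\le k2^{-L}$.
\end{proof}

\begin{teor}\label{hard}
\emph{(``PIR is nearly hardest'')} There is an absolute constant $c>0$ such that every $G\in\mathrm{Mat}_{k\times n}(\Ff_2)$ of rank $k$ satisfies
$$t_{fb}(G)\ge\frac{c\,\tau(G)}{\log\log4n}\ge\frac{c\,t_{fP}(G)}{\log\log4n}.$$
\end{teor}

\begin{proof}
Since $t_{fb}(G)\ge1$, we may assume $\tau(G)\ge2$. Apply Theorem~\ref{overload} with $t=\lfloor\tau(G)\rfloor\le2n$ and $L=\log4n$. The overload is an integer less than $1$, so
$$t_{fb}(G)\ge\max\{1,\lfloor c_0t/\log L\rfloor\}\ge c_0\tau(G)/(4\log L).\qedhere$$
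\end{proof}

With a smaller $L$, the remaining overload can be absorbed by a few new columns. We use the translation argument familiar from covering codes~\cite{cohen}.

\begin{teor}\label{append}
There is an absolute constant $c>0$ with the following property. Let $G\in\mathrm{Mat}_{k\times n}(\Ff_2)$ have rank $k$, and let $t$ be an integer with $4\le t\le\tau(G)$. Then one can append at most $k/t$ columns to $G$ so that the resulting matrix $G^+$ has $t_{fb}(G^+)\ge ct/\log\log t$.
\end{teor}

\begin{proof}
By the reduction in Theorem~\ref{overload} we may assume $n\le kt$, as columns appended to the quotient can be lifted arbitrarily. Take $L=10\log t$ and $m=\lfloor c_0t/\log L\rfloor$. Since $t_{fb}(G^+)\ge1$, it suffices to serve any $m$ requests, and we may assume $m\ge1$. By Theorem~\ref{overload}, any $m$ requests have recovery sets with overload at most $d=k/t^{10}$. If $d<1$ no new columns are needed, so assume $k\ge t^{10}$.

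Let $\mathcal A\subseteq V^m$ be the set of request sequences served by $G$. Any sequence can be moved into $\mathcal A$ by at most $d$ distinct operations of the form ``add column $e$ to request $i$''. There are $nm\le kt^2$ such operations. Hence the density $\eta$ of $\mathcal A$ satisfies
$$\log(1/\eta)\le d\log(3kt^2/d)\le k/t^7.$$

For a uniform $\mathbf v\in V^m$, the complement of $\mathcal A\cup(\mathcal A+\mathbf v)$ has expected density $(1-\eta)^2$. Choose $\mathbf v$ for which it is at most this, and append the $m$ components of $\mathbf v$ as columns. The new matrix serves every sequence in $\mathcal A\cup(\mathcal A+\mathbf v)$. After $j$ such steps, the unserved sequences have density at most $\exp(-2^j\eta)$. For $j=\lceil k/t^7+\log(km)\rceil$ this is less than $2^{-km}$, so none remain. We have appended at most $t(k/t^7+\log(kt)+1)$ columns, which is at most $k/t$ because $k\ge t^{10}$.
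\end{proof}

For symmetric codes, $\tau(G)$ is controlled by a classical parameter. The row space of $G$ is \emph{transitive} if the coordinate permutations preserving it act transitively on $[n]$. Cyclic codes and Reed--Muller codes are examples.

\begin{cor}\label{transitive}
Let $G\in\mathrm{Mat}_{k\times n}(\Ff_2)$ have rank $k$ and a transitive row space, and let $\rho$ be the covering radius of the dual code $\ker G$. With $c$ as in Theorem~\ref{hard},
$$\frac{c\,n}{\rho\log\log4n}\le t_{fb}(G)\le t_{fP}(G)\le\frac n\rho.$$
\end{cor}

\begin{proof}
Every request has a recovery set of size at most $\rho$, and some request has none of smaller size. This gives the upper bound. Let $X$ be a smallest recovery set of a uniform request, and let $\sigma$ be an independent uniform permutation automorphism of the row space. Since $\sigma$ preserves $\ker G$, it permutes the cosets of $\ker G$, so $\bfc(\sigma X)$ is uniform. By transitivity, $\Pp(e\in\sigma X)\le\rho/n$. Thus $\tau(G)\ge n/\rho$, and Theorem~\ref{hard} applies.
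\end{proof}

\section{Conclusion}\label{conclusion}

For every binary generator matrix with $n$ columns, the number of arbitrary requests it can serve is within a factor $O(\log\log n)$ of the number of equal requests it can serve. The same factor relates both numbers to the fractional rate for a uniformly random request. For a $t$-functional PIR code of dimension $k$, the loss becomes $O(\log\log t)$ after appending at most $k/t$ columns.

We do not know whether the factor in (\ref{main}) can be replaced by a constant for all $G$. The example in~\cite{lr} shows that such a constant would be at least $2$. In our proof the loss is the term $\log(1/q)$ of Lemma~\ref{sampler}, and it arises because we use polylogarithmically many groups to make the overload vanish.

We have not optimized the constants, and the proof does not give an efficient way to find the recovery sets. An efficient version and an extension to other finite fields are left open.

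\end{document}
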